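# MONOTONICITY FORMULAS FOR THE VARIANCE OF THE GENERALIZED NORMAL DISTRIBUTION ON SPD MATRICES AND SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Keywords.** Generalized normal distribution; Space of symmetric positive definite matrices; Symmetric space; Monotonicity formula; Volume comparison

In this paper, we study the variance of the generalized normal distribution with parameter $\omega$ on the space $P_n$ of $n\times n$ symmetric positive definite (SPD) matrices. Cheng and Vemuri found its leading term as $\omega\to0$ and as $\omega\to\infty$. We replace these two limits by two monotonicity formulas that hold for all $\omega>0$ and $n\ge2$. The quantity $\omega^{-2}\big(\mathrm{Var}-\frac{n^3-n}{12}\omega^4\big)$ decreases strictly from $\frac{n(n+1)}2$ to $n$. The quantity $\omega^{-4}\big(\mathrm{Var}-\frac{n(n+1)}2\omega^2\big)$ increases strictly from $\frac{n(n-1)(n+2)}{24}$ to $\frac{n^3-n}{12}$. We prove both formulas, with the appropriate geometric constants, on every non-flat simply connected Riemannian symmetric space of non-positive curvature. We also compare the squared distance to the mean with noncentral chi-square variables from both sides. This yields bounds on the normalization factor, on the Fisher information, on tail probabilities and on the maximum likelihood estimate of $\omega$.

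## 1. Introduction

Covariance descriptors and diffusion tensors take values in $P_n$, which carries a Riemannian metric invariant under the general linear group. A natural noise model for such data has density proportional to $\exp(-\mathrm{dist}^2(\mathbf X,\mathbf M)/2\omega^2)$ with respect to the invariant measure [8]. It is called the generalized normal, or Riemannian Gaussian, distribution. Because $P_n$ is curved, the variance of this distribution is not proportional to $\omega^2$. To set the noise level of a filter, or to decide whether an observation is an outlier, one needs to know how the two are related.

Cheng and Vemuri [3] built a recursive tracking filter on this model. Their main results on its variance [3, Theorems 2.4 and 2.5] are

$$\lim_{\omega\to0}\frac{\mathrm{Var}(\mathbf X)}{\omega^2}=\frac{n(n+1)}2,\qquad \lim_{\omega\to\infty}\frac{\mathrm{Var}(\mathbf X)}{\omega^4}=\frac{n^3-n}{12}.\tag{1.1}$$

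These limits give no information at any fixed $\omega$.

Later work has gone in several directions. Said et al. [10, 11] developed inference for the model on $P_n$ and on general symmetric spaces, and showed that the variance increases with $\omega$. Santilli and Tierz [13] wrote the normalization factor on $P_n$ as a Pfaffian of error functions. This formula is exact, but it is an alternating sum from which inequalities are hard to extract. Said, Heuveline and Mostajeran [12] found the leading term of the logarithm of this factor when $n\to\infty$ with $n\omega^2$ fixed. Said [9] treated this limit, and the expansion at $\omega=0$, on other symmetric spaces. He also gave a product formula when the isometry group is complex, a class which does not include $P_n$.

In this paper, we show that the passage between the two limits in Eq. 1.1 is monotone in two different senses. One consequence is that, for all $n\ge2$ and $\omega>0$,

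$$\max\Big\{\tfrac{n(n+1)}2\omega^2+\tfrac{n(n-1)(n+2)}{24}\omega^4,\ \ n\omega^2+\tfrac{n^3-n}{12}\omega^4\Big\}<\mathrm{Var}(\mathbf X)<\tfrac{n(n+1)}2\omega^2+\tfrac{n^3-n}{12}\omega^4 .\tag{1.2}$$

None of the six coefficients can be improved. The proofs use no explicit evaluation of the normalization factor. They apply to all non-flat simply connected symmetric spaces of non-positive curvature, including Siegel domains, hyperbolic spaces and the exceptional spaces.

We do not claim the limiting values as new. The first curvature correction at $\omega=0$ is in [8, 9], and the term $n\omega^2$ is visible in the bounds of [3, Appendix D]. For $P_2$ and for complex isometry groups, the monotonicity can be checked from the known closed forms (Section 4). To our knowledge, the monotonicity formulas and the chi-square comparisons are new for $P_n$ with $n\ge3$, and for symmetric spaces in general.

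Our first formula says that a rescaled normalization factor is log-concave in $\log\omega$. The Gaussian B-theorem of Cordero-Erausquin, Fradelizi and Maurey [4] is a statement of this type, and from it we borrow the idea of reducing such a statement to a Poincaré inequality. Their theorem does not apply here, since the volume density in normal coordinates is log-convex. We use instead a pointwise inequality for root systems (Lemma A.1).

The paper is arranged as follows. Section 2 recalls the geometry and states the theorems. Section 3 applies them to the calibration of the noise model, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. The Generalized Normal Distribution on Symmetric Spaces

### 2.1. Riemannian Geometry on $P_n$ and on Symmetric Spaces

Throughout, $\mathcal M$ is a simply connected Riemannian symmetric space of non-positive sectional curvature that is not flat. A Euclidean factor is allowed, as is needed for $P_n$. Let $d$ be the dimension and $r$ the rank. The facts below are standard [6, Chapters I and II].

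Fix $\mathbf M\in\mathcal M$. Let $\mathfrak p$ be the tangent space at $\mathbf M$, let $K$ be the identity component of the isotropy group, and let $\mathfrak a\subset\mathfrak p$ be the tangent space of a maximal flat, so that $\dim\mathfrak a=r$. We identify roots with vectors in $\mathfrak a$ and write $\alpha(y)=\langle\alpha,y\rangle$. Sums and products over $\alpha$ run over the positive restricted roots. Their multiplicities $m_\alpha$ are positive integers with $\sum m_\alpha=d-r$, and we put $m_{2\alpha}=0$ if $2\alpha$ is not a root. The open Weyl chamber is $C=\{y:\alpha(y)>0\text{ for all }\alpha\}$. Define

$$w=\sum m_\alpha\alpha\in C,\qquad \delta(y)=\prod\sinh^{m_\alpha}\alpha(y).$$

For $K$-invariant integrable functions $f$,

$$\int_{\mathcal M}f\,d\mathrm{vol}=\int_{\mathfrak p}f(\mathrm{Exp}\,x)J(x)\,dx=\text{const}\cdot\int_Cf(\mathrm{Exp}\,y)\,\delta(y)\,dy .\tag{2.1}$$

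Here $\mathrm{dist}(\mathrm{Exp}\,x,\mathbf M)=|x|$, and the Jacobian $J$ is the $K$-invariant function with

$$J(y)=\prod\Big(\frac{\sinh\alpha(y)}{\alpha(y)}\Big)^{m_\alpha},\qquad y\in\mathfrak a .$$

Put $b=\nabla\log\delta=\sum m_\alpha\coth\alpha(y)\,\alpha$. We use the following classical identity on $C$ [5, Part I, Theorem 2.1.1]:

$$2\,\mathrm{div}\,b+|b|^2=|w|^2+\sum\frac{c_\alpha|\alpha|^2}{\sinh^2\alpha(y)},\qquad c_\alpha=m_\alpha(m_\alpha+2m_{2\alpha}-2).\tag{2.2}$$

Note that $c_\alpha\ge0$ unless $m_\alpha=1$ and $m_{2\alpha}=0$, in which case $c_\alpha=-1$.

Two constants appear in our results:

$$\kappa_0=-\tfrac13\,\mathrm{Scal},\qquad\kappa_\infty=|w|^2 .$$

Here $\mathrm{Scal}$ is the scalar curvature, and $|w|$ is the volume entropy of $\mathcal M$. We will see in Appendix B that $\kappa_0=\frac12\kappa_\infty-\frac16\sum c_\alpha|\alpha|^2$.

On $P_n$ with $\mathrm{dist}^2(\mathbf X,\mathbf Y)=\mathrm{tr}\log^2(\mathbf X^{-1}\mathbf Y)$, we have $\mathfrak a=\mathbb R^n$. The positive roots are $(e_i-e_j)/2$ for $i<j$, each of multiplicity one, and Eq. 2.2 follows from the addition formula for $\coth$. The constants are

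$$d=\frac{n(n+1)}2,\qquad r=n,\qquad\kappa_0=\frac{n(n-1)(n+2)}{24},\qquad\kappa_\infty=\frac{n^3-n}{12}.\tag{2.3}$$

### 2.2. The Variance of the Generalized Normal Distribution

We write $t=\omega^2$. The generalized normal distribution is

$$dP(\mathbf X;\mathbf M,t)=\frac1{Z(t)}\exp\Big(-\frac{\mathrm{dist}^2(\mathbf X,\mathbf M)}{2t}\Big)\,d\mathrm{vol}(\mathbf X).$$

On $P_n$, the invariant measure used in [3] is a constant multiple of $d\mathrm{vol}$, so the distribution is the same. Its Karcher expectation is $\mathbf M$ [3, 11]. With $R=\mathrm{dist}(\mathbf X,\mathbf M)$, its variance is therefore

$$\mathrm{Var}(\mathbf X)=E R^2=2t^2\,\frac{d}{dt}\log Z(t).\tag{2.4}$$

We use lower-case $\mathrm{var}$ and $\mathrm{cov}$ for real random variables. Define $\nu(t)$ and $\kappa(t)$ by

$$\mathrm{Var}(\mathbf X)=\nu(t)\,t+\kappa_\infty t^2=d\,t+\kappa(t)\,t^2 .\tag{2.5}$$

The next two theorems are our main results. They are proved in Appendix A and Appendix B respectively.

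**Theorem 2.1.** *We have $\nu'(t)<0$ for all $t>0$. Moreover, $\nu(t)\to d$ as $t\to0$, and $\nu(t)\to r$ as $t\to\infty$.*

**Theorem 2.2.** *We have $\kappa'(t)>0$ for all $t>0$. Moreover, $\kappa(t)\to\kappa_0$ as $t\to0$, and $\kappa(t)\to\kappa_\infty$ as $t\to\infty$.*

Thus $\nu$ acts as an effective number of degrees of freedom, which falls from the dimension to the rank as the noise grows. By Eq. 2.4, the two theorems imply that

$$\log Z(t)-\tfrac12\kappa_\infty t\ \text{ is concave in }\log t,\qquad\log Z(t)-\tfrac d2\log t\ \text{ is convex in }t,\tag{2.6}$$

the slopes being $\nu/2$ and $\kappa/2$ respectively. The following corollary, proved in Appendix C, contains Eqs. 1.1 and 1.2.

**Corollary 2.3.** *For all $t>0$,*

$$\max\{dt+\kappa_0t^2,\ rt+\kappa_\infty t^2\}<\mathrm{Var}(\mathbf X)<dt+\kappa_\infty t^2,$$

$$(2\pi t)^{d/2}e^{\kappa_0t/2}<Z(t)<(2\pi t)^{d/2}e^{\kappa_\infty t/2}.$$

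*In the first line, no coefficient of a lower bound can be increased, and no coefficient of the upper bound can be decreased.*

### 2.3. Comparison with Noncentral Chi-Square Distributions

In Euclidean space, $U=R^2/t$ has a chi-square distribution. On $\mathcal M$, the effect of curvature resembles a noncentrality parameter. Let $\chi^2_k(\Lambda)$ denote the noncentral chi-square law with $k>0$ degrees of freedom and noncentrality $\Lambda$. It has mean $k+\Lambda$ and moment generating function

$$G_{k,\Lambda}(\theta)=(1-2\theta)^{-k/2}\exp\Big(\frac{\Lambda\theta}{1-2\theta}\Big),\qquad\theta<\tfrac12 .$$

By Eq. 2.5, the laws $\chi^2_d(\kappa t)$ and $\chi^2_\nu(\kappa_\infty t)$ both have the same mean as $U$. The next theorem, proved in Appendix C, places $U$ between them.

**Theorem 2.4.** *Let $t>0$, $\nu=\nu(t)$, $\kappa=\kappa(t)$ and $B=\nu+2\kappa_\infty t$. Then*

$$G_{d,\kappa t}(\theta)\le Ee^{\theta U}\le G_{\nu,\kappa_\infty t}(\theta)\qquad\text{for all }\theta<\tfrac12,\tag{2.7}$$

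$$4\,EU-2d<\mathrm{var}\,U<4\,EU-2\nu .\tag{2.8}$$

*For every $x>0$, each of the events $\{U\ge EU+2\sqrt{Bx}+2x\}$ and $\{U\le EU-2\sqrt{Bx}\}$ has probability at most $e^{-x}$.*

The quantity $\mathrm{var}\,U$ is the Fisher information for $\log\omega$. On a given space, the ratio of its two bounds in Eq. 2.8 tends to one both as $\omega\to0$ and as $\omega\to\infty$.

The three variance bounds in Corollary 2.3 also hold at the level of densities. Let $A(R)$ be the area of the geodesic sphere of radius $R$ in $\mathcal M$. For an integer $k\ge1$, let $\Phi_k(x)$ be the average of $e^{xu_1}$ over the unit vectors $u\in\mathbb R^k$, and put

$$A_{k,\lambda}(R)=R^{k-1}\Phi_k(\sqrt\lambda\,R).$$

We write $U_1\preceq U_2$ if the density of $U_2$ divided by that of $U_1$ is non-decreasing. This implies $P(U_1>x)\le P(U_2>x)$ for all $x$. The following theorem is proved in Appendix D.

**Theorem 2.5.** *The ratio $A/A_{d,\kappa_\infty}$ is non-increasing in $R$. The ratios $A/A_{d,\kappa_0}$ and $A/A_{r,\kappa_\infty}$ are non-decreasing. Consequently, for all $t>0$,*

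$$\chi^2_d(\kappa_0t)\preceq U,\qquad\chi^2_r(\kappa_\infty t)\preceq U,\qquad U\preceq\chi^2_d(\kappa_\infty t).$$

## 3. Calibration of the Noise Model

### 3.1. Estimating the Noise Level

Let $\mathbf X_1,\dots,\mathbf X_N$ be observations, and let $\mathbf M$ be either the known mean or their Karcher mean. Put $T=\frac1N\sum_i\mathrm{dist}^2(\mathbf X_i,\mathbf M)$, and assume $T>0$. By Eq. 2.4, the maximum likelihood estimate $\hat t$ of $\omega^2$ is the solution of $\mathrm{Var}(\mathbf X)=T$ [10, 11]. Let

$$\tau(k,\lambda)=\frac{2T}{k+\sqrt{k^2+4\lambda T}}$$

be the positive root of $kt+\lambda t^2=T$. Corollary 2.3 at $t=\hat t$ gives

$$\tau(d,\kappa_\infty)<\hat t<\min\{\tau(d,\kappa_0),\ \tau(r,\kappa_\infty)\}.\tag{3.1}$$

On $P_n$, Eq. 2.3 gives

$$\frac{\tau(d,\kappa_0)}{\tau(d,\kappa_\infty)}\le\sqrt{\frac{\kappa_\infty}{\kappa_0}}=\sqrt{\frac{2(n+1)}{n+2}}<\sqrt2 .$$

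Hence, for every $n\ge2$ and every data set with $T>0$, Eq. 3.1 locates $\hat\omega$ within a factor $2^{1/4}<1.19$ without evaluating $Z$. For fixed $n$, the ratio of the two ends of the interval tends to one as $T\to0$ and as $T\to\infty$.

### 3.2. Rejecting Outliers

In the observation model of [3], a covariance descriptor has a generalized normal distribution around the transformed state. Suppose that the state and the noise parameter $t$ are given. Let $q$ be the upper $\varepsilon$-quantile of $\chi^2_d(\kappa_\infty t)$, and reject a descriptor when its squared distance to the transformed state exceeds $tq$. By Theorem 2.5, a genuine observation is rejected with probability at most $\varepsilon$, at every noise level.

## 4. Examples

We now compare the theorems with three cases in which closed forms are available.

For $P_2$, the formula in [3, Eq. 2.12] gives

$$\nu=2+\frac{\omega\,e^{-\omega^2/4}}{\sqrt\pi\,\mathrm{erf}(\omega/2)}=2+\Big(\int_0^1e^{t(1-u^2)/4}\,du\Big)^{-1}.$$

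This decreases from $3$ to $2$. Near zero, $\nu=3-t/6+O(t^2)$. Thus $\kappa\to\frac12-\frac16=\frac13$, in agreement with Eq. 2.3.

For $P_3$, de Bruijn's Pfaffian formula, applied as in [13], gives $Z\propto\omega^3e^{\omega^2}\big(2\,\mathrm{erf}(\omega/2)-\mathrm{erf}(\omega)\big)$. Hence $\nu=6-\frac34t+O(t^2)$, and $\kappa\to2-\frac34=\frac54$. This again agrees with Eq. 2.3.

If the isometry group is complex, then all $m_\alpha=2$, and the product formula [9, Eq. 10] gives

$$\nu=r+2\sum\psi(t\langle\alpha,w\rangle),\qquad\psi(x)=\frac x{e^x-1}.$$

In this case, the monotonicity of $\nu$ and of $\kappa$ follows from the fact that $\psi$ is decreasing and convex.

Finally, we note that the lower bound $m_\alpha\ge1$ cannot simply be dropped from the proof of Theorem 2.1. Take the weight $\delta(y)=\sinh^my$ on $(0,\infty)$ with real $m>0$, so that $\kappa_\infty=m^2$. Then $\nu=1+m+\frac13m(1-2m)t+O(t^2)$, which initially increases when $m<\frac12$. Log-concavity of $\delta$ alone is therefore not enough.

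## 5. Discussion and Conclusion

We have shown that the two limits of Cheng and Vemuri are the endpoints of two strict monotonicity formulas. These hold at every noise level on $P_n$, $n\ge2$, and on every non-flat simply connected symmetric space of non-positive curvature. The resulting explicit bounds depend on the space only through its dimension, rank, scalar curvature and volume entropy.

The results are inequalities, and they do not provide a closed form for $Z$. We also do not know whether the comparison of moment generating functions in Eq. 2.7 extends to the expectations of all convex functions of $U$.

## Appendix A. Proof of Theorem 2.1

**Theorem 2.1.** *The function $\nu$ has negative derivative, and its limits at $0$ and $\infty$ are $d$ and $r$.*

In this appendix, all derivatives in $y$ are taken in $\mathfrak a$. Let $D=\langle y,\nabla\rangle$, acting componentwise on vector fields, and let

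$$h(y)=\langle y,b\rangle=\sum m_\alpha\,\alpha(y)\coth\alpha(y).$$

This function extends smoothly to $\mathfrak a$ and has bounded first and second derivatives. We begin with a pointwise inequality.

**Lemma A.1.** *On $C$, we have $|\nabla h|^2+\Delta h+\langle b,\nabla h\rangle<2|w|^2$.*

**Proof.** For $x>0$, put

$$k(x)=(x\coth x)'=\frac{\sinh x\cosh x-x}{\sinh^2x},\qquad\eta(x)=\frac{x\coth x-1}{\sinh^2x}.$$

Both functions are positive, and direct calculation gives $k\coth x=1-\eta$. Since $\coth x>1$, this implies $k<1$. It follows that $k^2<k\coth x$, so

$$0<\eta<1-k^2 .\tag{A.1}$$

Because $b$ is a gradient, $\nabla h=b+Db$. Also $\mathrm{div}(Db)=(1+D)\,\mathrm{div}\,b$. Therefore

$$\Delta h+\langle b,\nabla h\rangle=(2+D)\,\mathrm{div}\,b+|b|^2+\tfrac12D|b|^2=\big(1+\tfrac12D\big)\big(2\,\mathrm{div}\,b+|b|^2\big).$$

We have $(1+\frac12D)\sinh^{-2}\alpha(y)=-\eta(\alpha(y))$. Write $k_\alpha=k(\alpha(y))$. By Eq. 2.2, Eq. A.1 and the inequality $-c_\alpha\le m_\alpha$,

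$$\Delta h+\langle b,\nabla h\rangle=|w|^2-\sum c_\alpha|\alpha|^2\eta(\alpha(y))<|w|^2+\sum m_\alpha|\alpha|^2(1-k_\alpha^2).\tag{A.2}$$

The inequality is strict because $\mathcal M$ is not flat, so there is at least one root.

List the positive roots with multiplicity as $\alpha_1,\dots,\alpha_{d-r}$. The function $u\mapsto\sum_j|\alpha_j(u)|$ is invariant under the Weyl group and equals $\langle w,u\rangle$ on $\overline C$. Every orbit of the Weyl group meets $\overline C$, so this function is at most $|w||u|$ on all of $\mathfrak a$. Consequently,

$$\Big|\sum_j\epsilon_j\alpha_j\Big|\le|w|\qquad\text{for every choice of signs }\epsilon_j=\pm1 .$$

Now fix $y$, and let the $\epsilon_j$ be independent random signs with means $k_{\alpha_j}\in(0,1)$. The mean of $\sum_j\epsilon_j\alpha_j$ is $\sum m_\alpha k_\alpha\alpha=\nabla h$. Taking the expectation of its squared norm gives

$$|\nabla h|^2+\sum m_\alpha|\alpha|^2(1-k_\alpha^2)\le|w|^2 .\tag{A.3}$$

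Eqs. A.2 and A.3 together prove the lemma. ∎

We can now prove the theorem.

**Proof.** By Eq. 2.1, $R$ has the law of $|y|$, where $y\in C$ has density proportional to $e^{-|y|^2/2t}\delta(y)$. The function $\delta$ is smooth on $\mathfrak a$ and vanishes on $\partial C$. Let $\xi$ be a smooth vector field on $\mathfrak a$ which, with its first derivatives, grows at most polynomially. The divergence theorem gives

$$E\big[\mathrm{div}\,\xi+\langle b,\xi\rangle\big]=t^{-1}E\langle y,\xi\rangle .\tag{A.4}$$

Put $\mu(t)=EU=\nu(t)+|w|^2t$. Taking $\xi=y$, $\xi=hy$ and $\xi=\nabla h$ in turn, we obtain

$$\mu=r+Eh,\qquad E[Uh]=E[(r+h)h]+E[Dh],\qquad E[Dh]=t\,E\big[\Delta h+\langle b,\nabla h\rangle\big].$$

The first two identities give $\mathrm{cov}(U,h)=\mathrm{var}\,h+E[Dh]$. Differentiating the density in $t$ gives $\frac d{dt}Eh=\mathrm{cov}(U,h)/2t$. Hence

$$2\mu'(t)=t^{-1}\,\mathrm{var}\,h+E\big[\Delta h+\langle b,\nabla h\rangle\big].\tag{A.5}$$

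We use the Brascamp–Lieb inequality [2] in the following standard form. Suppose a probability density on a convex subset of Euclidean space is proportional to $e^{-|y|^2/2t-F(y)}$ with $F$ convex. Then $\mathrm{var}\,f\le tE|\nabla f|^2$ for every smooth Lipschitz function $f$.

Here $F=-\log\delta$ is convex on $C$, because $\log\sinh$ is concave. By Eq. A.5 and Lemma A.1,

$$2\mu'(t)\le E\big[|\nabla h|^2+\Delta h+\langle b,\nabla h\rangle\big]<2|w|^2 .$$

Thus $\nu'(t)<0$.

For the limit at zero, rescale the integral over $\mathfrak p$ in Eq. 2.1:

$$\mu(t)=\frac{\int_{\mathfrak p}|x|^2J(\sqrt t\,x)e^{-|x|^2/2}\,dx}{\int_{\mathfrak p}J(\sqrt t\,x)e^{-|x|^2/2}\,dx}.$$

Since $J(0)=1$ and $1\le J(x)\le e^{|w||x|}$, dominated convergence gives $\mu(t)\to d$. Hence $\nu(t)\to d$.

For the limit at infinity, write $\delta(y)=2^{r-d}e^{\langle w,y\rangle}\prod(1-e^{-2\alpha(y)})^{m_\alpha}$ and complete the square. This gives

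$$Z(t)=\text{const}\cdot t^{r/2}e^{|w|^2t/2}\,p(t),\qquad p(t)=E\Big[\mathbf 1_C(Y)\prod\big(1-e^{-2\alpha(Y)}\big)^{m_\alpha}\Big],$$

where $Y$ is a normal vector in $\mathfrak a$ with mean $tw$ and covariance $t\mathbf I$. Since $w\in C$, each $\alpha(Y)$ tends to $+\infty$ in probability, so $p(t)\to1$. By Eqs. 2.4 and 2.5,

$$\frac{d\log p}{d\log t}=\frac{\nu(t)-r}2 .$$

The right side is monotone, so it has a limit in $[-\infty,\infty)$. That limit must be zero, because $\log p$ converges. ∎

## Appendix B. Proof of Theorem 2.2

**Theorem 2.2.** *The function $\kappa$ has positive derivative, and its limits at $0$ and $\infty$ are $\kappa_0$ and $\kappa_\infty$.*

Let $\Delta_{\mathfrak p}$ be the Euclidean Laplacian on $\mathfrak p$, and put

$$g=\log J,\qquad Q=\frac{\Delta_{\mathfrak p}J}J .$$

If $\mathcal R_x$ denotes the negative of the Jacobi operator of $x$, then $J(x)=\det\sum_{j\ge0}\mathcal R_x^j/(2j+1)!$, and $\mathcal R_x$ is quadratic in $x$. Thus $J$ extends to an entire function of exponential type. Since $J\ge1$ on $\mathfrak p$, the functions $J$, $g$ and $Q$ are smooth, and all their derivatives grow at most exponentially. Also $J(x)=1-\frac16\mathrm{Ric}(x,x)+O(|x|^4)$, so $Q(0)=\kappa_0$.

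The three functions are $K$-invariant. At a point of $C$, their gradients therefore lie in $\mathfrak a$ and equal the gradients of their restrictions to $\mathfrak a$.

**Lemma B.1.** *At every $y\in C$, we have $\nabla g\in C$, and $\nabla Q$ is a combination of the positive roots with positive coefficients. Moreover, $\kappa_0\le Q\le\kappa_\infty$ on $\mathfrak p$.*

**Proof.** Let $L(x)=\coth x-1/x$, which is the derivative of $\log(\sinh x/x)$. For $x>0$,

$$L>0,\qquad L'=\frac1{x^2}-\frac1{\sinh^2x}>0,\qquad L''=\frac{2\cosh x}{\sinh^3x}-\frac2{x^3}<0 .$$

The last inequality is the classical bound $x^3\cosh x<\sinh^3x$. It follows by comparing Taylor coefficients, since $(3^{2j+3}-3)/4\ge(2j+1)(2j+2)(2j+3)$ for $j\ge0$, with strict inequality for $j\ge2$.

As $L(0)=0$ and $L$ is strictly concave, $L(x)/x$ has negative derivative. The identity $L^2+L'=1-2L/x$ then gives

$$2LL'+L''>0 .\tag{B.1}$$

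Put $b_0=\sum m_\alpha\alpha/\alpha(y)$ and $e=\nabla g=b-b_0=\sum m_\alpha L(\alpha(y))\,\alpha$. On $K$-invariant functions, $\Delta_{\mathfrak p}$ acts on $C$ as $\Delta+\langle b_0,\nabla\rangle$, where $\Delta$ is the Laplacian of $\mathfrak a$ [6, Chapter II]. Hence

$$Q=\mathrm{div}\,e+|e|^2+\langle b_0,e\rangle .$$

Evaluate Eq. 2.2 at $sy$, multiply by $s^2$ and let $s\to0$. This gives $2\,\mathrm{div}\,b_0+|b_0|^2=\sum c_\alpha|\alpha|^2/\alpha(y)^2$. Subtracting this from Eq. 2.2, we get

$$2\,\mathrm{div}\,e+|e|^2+2\langle b_0,e\rangle=|w|^2-\sum c_\alpha|\alpha|^2L'(\alpha(y)).$$

The left side is $2Q-|e|^2$, so

$$2Q=|w|^2+|e|^2-\sum c_\alpha|\alpha|^2L'(\alpha(y)).\tag{B.2}$$

Letting $y\to0$ and using $L'(0)=\frac13$ gives the formula for $\kappa_0$ stated in Section 2.1. Differentiating Eq. B.2 gives

$$2\nabla Q=\sum a_\alpha\alpha,\qquad a_\alpha=2m_\alpha L'(\alpha(y))\langle\alpha,e\rangle-c_\alpha|\alpha|^2L''(\alpha(y)).$$

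Fix $\alpha$. The function $g(y)-m_\alpha\log\big(\sinh\alpha(y)/\alpha(y)\big)$ is a sum of convex functions on $\mathfrak a$, and it is invariant under the reflection in $\alpha^\perp$. Its derivative in the direction $\alpha$ is therefore non-negative wherever $\alpha(y)>0$. In other words,

$$\langle\alpha,e\rangle\ge m_\alpha|\alpha|^2L(\alpha(y))>0 .$$

This shows that $e\in C$. It also gives $a_\alpha\ge|\alpha|^2\big(2m_\alpha^2LL'-c_\alpha L''\big)$, evaluated at $\alpha(y)$. If $c_\alpha\ge0$, this is positive because $L''<0$. Otherwise $m_\alpha=1$ and $c_\alpha=-1$, and it is positive by Eq. B.1.

It follows that $s\mapsto Q(sy)$ is increasing for each $y\in C$. Its value at $s=0$ is $\kappa_0$. As $s\to\infty$, we have $L\to1$, $L'\to0$ and $e\to w$, so Eq. B.2 gives $Q(sy)\to|w|^2$. The $K$-orbits of points of $C$ are dense in $\mathfrak p$, which proves the bounds on $Q$. ∎

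We can now prove the theorem.

**Proof.** Let $\gamma_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}$ on $\mathfrak p$, and let

$$z(t)=(2\pi t)^{-d/2}Z(t)=\int_{\mathfrak p}J\gamma_t\,dx .$$

Expectations in this proof are taken with respect to the density $J\gamma_t/z$. The growth bounds above justify differentiation under the integral sign and integration by parts.

By Eqs. 2.4 and 2.5, $\kappa=2z'/z$. Since $\partial_t\gamma_t=\frac12\Delta_{\mathfrak p}\gamma_t$, we obtain

$$\kappa z=\int QJ\gamma_t\,dx,\qquad\text{that is,}\qquad\kappa=EQ .\tag{B.3}$$

Differentiating once more gives

$$2(\kappa z)'=\int\Delta_{\mathfrak p}(QJ)\,\gamma_t\,dx=z\,E\big[\Delta_{\mathfrak p}Q+2\langle\nabla g,\nabla Q\rangle+Q^2\big].$$

The left side equals $z(2\kappa'+\kappa^2)$. Moreover, the divergence of $J\gamma_t\nabla Q$ integrates to zero, so

$$E\big[\Delta_{\mathfrak p}Q+\langle\nabla g,\nabla Q\rangle\big]=t^{-1}E\langle x,\nabla Q\rangle .$$

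Combining these identities, we find

$$2\kappa'(t)=\mathrm{var}\,Q+E\big\langle t^{-1}x+\nabla g,\ \nabla Q\big\rangle .\tag{B.4}$$

The last integrand is $K$-invariant, so it suffices to examine it at points $y\in C$. There $t^{-1}y+\nabla g\in C$, and the integrand is positive by Lemma B.1. Hence $\kappa'(t)>0$.

As $t\to0$, the density $J\gamma_t/z$ concentrates at the origin. Since $Q$ is bounded and continuous, Eq. B.3 gives $\kappa\to Q(0)=\kappa_0$. As $t\to\infty$, Eq. 2.5 and Theorem 2.1 give $\kappa=\kappa_\infty-(d-\nu)/t\to\kappa_\infty$. ∎

## Appendix C. Proof of Corollary 2.3 and Theorem 2.4

**Proof of Corollary 2.3.** Theorems 2.1 and 2.2 give $r<\nu<d$ and $\kappa_0<\kappa<\kappa_\infty$. The variance bounds follow from Eq. 2.5. The four limits in those theorems say that

$$\mathrm{Var}(\mathbf X)=dt+\kappa_0t^2+o(t^2)\quad(t\to0),\qquad\mathrm{Var}(\mathbf X)=\kappa_\infty t^2+rt+o(t)\quad(t\to\infty).$$

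So no coefficient can be improved. The bounds on $Z$ follow by integrating $(\log z)'=\kappa/2$, since $z(t)\to1$ as $t\to0$. ∎

**Proof of Theorem 2.4.** For $\theta<\frac12$, put $t_1=t/(1-2\theta)$. Then $Ee^{\theta U}=Z(t_1)/Z(t)$. The tangent line inequalities at $t$ for the two functions in Eq. 2.6 give

$$\Big(\frac{t_1}t\Big)^{d/2}e^{\kappa(t_1-t)/2}\le\frac{Z(t_1)}{Z(t)}\le\Big(\frac{t_1}t\Big)^{\nu/2}e^{\kappa_\infty(t_1-t)/2}.$$

Since $(t_1-t)/2=t\theta/(1-2\theta)$, this is Eq. 2.7.

Next, with $\mu=EU$, differentiation of $ER^2=t\mu$ gives $\mathrm{var}\,U=2\mu+2t\mu'$. We have $\mu=d+\kappa t=\nu+\kappa_\infty t$, so Theorems 2.1 and 2.2 give $\kappa<\mu'<\kappa_\infty$. Thus $\mu-d<t\mu'<\mu-\nu$, which is Eq. 2.8.

The tail bounds follow by the argument used for chi-square variables in [1, 7]. By Eq. 2.7,

$$\log Ee^{\theta(U-\mu)}\le\nu\big(-\tfrac12\log(1-2\theta)-\theta\big)+\frac{2\kappa_\infty t\,\theta^2}{1-2\theta}.$$

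The right side is at most $B\theta^2/(1-2\theta)$ for $0\le\theta<\frac12$, and at most $B\theta^2$ for $\theta\le0$. Now apply Markov's inequality, with $\theta=\sqrt x/(\sqrt B+2\sqrt x)$ for the upper tail and $\theta=-\sqrt{x/B}$ for the lower tail. ∎

## Appendix D. Proof of Theorem 2.5

**Theorem 2.5.** *The ratio $A/A_{d,\kappa_\infty}$ is non-increasing, and $A/A_{d,\kappa_0}$ and $A/A_{r,\kappa_\infty}$ are non-decreasing. The three stated comparisons for $U$ follow.*

**Proof.** We use the fact that $y\mapsto\Phi_k(\sqrt\lambda\,|y|)$ is a smooth positive eigenfunction of the Laplacian on $\mathbb R^k$, with eigenvalue $\lambda$.

Let $j(R)$ and $q(R)$ be the averages of $J$ and of $QJ$ over the sphere of radius $R$ in $\mathfrak p$. Then $A(R)=\text{const}\cdot R^{d-1}j(R)$ and $(R^{d-1}j')'=R^{d-1}q$. With $\phi(R)=\Phi_d(\sqrt\lambda\,R)$, we get

$$\big[R^{d-1}(j'\phi-j\phi')\big]'=R^{d-1}\phi\,(q-\lambda j).$$

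The bracket vanishes at $R=0$, and Lemma B.1 gives $\kappa_0j\le q\le\kappa_\infty j$. Thus $j/\phi$ is non-increasing for $\lambda=\kappa_\infty$ and non-decreasing for $\lambda=\kappa_0$.

For the third ratio, we work in $\mathfrak a$. Since $\mathrm{div}\,b=-\sum m_\alpha|\alpha|^2/\sinh^2\alpha(y)$ and $c_\alpha+m_\alpha\ge0$, Eq. 2.2 gives

$$\frac{\Delta\delta}\delta=\mathrm{div}\,b+|b|^2=|w|^2+\sum\frac{(c_\alpha+m_\alpha)|\alpha|^2}{\sinh^2\alpha(y)}\ge\kappa_\infty\qquad\text{on }C .$$

Now let $\phi(R)=\Phi_r(\sqrt{\kappa_\infty}\,R)$, and apply Green's identity to $\delta(y)$ and $\phi(|y|)$ on $C\cap\{|y|<R\}$. On the walls, $\delta$ vanishes and its outward normal derivative is non-positive. Hence

$$\int_{C\cap\{|y|=R\}}\big(\phi\,\partial_R\delta-\delta\,\phi'\big)\ \ge\ \int_{C\cap\{|y|<R\}}\phi\,(\Delta\delta-\kappa_\infty\delta)\ \ge\ 0 .$$

Let $a(R)$ be the integral of $\delta(Ru)$ over the unit vectors $u\in C$. The last inequality says that $a'\phi-a\phi'\ge0$. By Eq. 2.1, $A(R)=\text{const}\cdot R^{r-1}a(R)$, so $A/A_{r,\kappa_\infty}$ is non-decreasing.

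Finally, $\mathrm{dist}(\mathbf X,\mathbf M)$ has density proportional to $e^{-R^2/2t}A(R)$. Let $Y$ be a normal vector in $\mathbb R^k$ with covariance $t\mathbf I$ and a mean of length $t\sqrt\lambda$. Then $|Y|$ has density proportional to $e^{-R^2/2t}A_{k,\lambda}(R)$, and $|Y|^2/t$ has law $\chi^2_k(\lambda t)$. The three likelihood ratios are therefore constant multiples of the three area ratios, evaluated at $R=\sqrt{tU}$. ∎
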